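# An Alphabet–Length Trade-off for Efficiently Learning Finite State Transducers, Assuming Hypergraph Planted Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balle, Quattoni and Carreras gave a spectral algorithm for full-rank probabilistic Finite-State Transducers (FSTs). Its sample bound scales as $\lambda^2/\mu$, where $\lambda$ is the expected input length and $\mu$ is the probability of the rarest input symbol. With unlimited computation, a logarithmic dependence on $\lambda$ suffices. We show that, under the hypergraph planted clique conjecture, no polynomial-time learner with efficiently evaluable hypotheses can close this gap. For every integer $A\ge1$, a sample bound proportional to $\mu^{-A}\lambda^{B}$ must have $B\ge 1/(16(A+1))$, whatever its dependence on the other parameters. The hard instances have uniform inputs, and their number of states and conditioning depend only on $A$. For inputs with i.i.d. symbols we give an unconditional polynomial-time algorithm with $B=O(1/A)$ for large $A$. In that setting the trade-off is therefore tight up to a constant factor in the exponent.

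## 1 Introduction

Probabilistic FSTs describe the distribution of an output sequence given an input sequence. Extending work on Hidden Markov Models (HMMs) [11,15], Balle, Quattoni and Carreras [4] proposed the spectral algorithm `LearnFST` for transducers that satisfy certain rank conditions. At constant confidence, their sample bound is

$$O\left(\frac{\lambda^2 m l}{\epsilon^4\mu\,\sigma_O^2\sigma_P^4}\log k\right). \tag{1}$$

Here $m$ is the number of states, $k$ and $l$ are the input and output alphabet sizes, and $\sigma_O,\sigma_P$ are singular values.

The factor $\lambda^2$ looks avoidable. `LearnFST` reads only three positions of each example, although longer examples contain more data. Discretizing the parameters and searching exhaustively needs only $O((km^2+ml)\epsilon^{-2}\log(l\lambda/\epsilon))$ examples, by standard arguments (cf. [1,13]). One might hope to approach this efficiently by refining a spectral estimate on the full sequences. Such refinement is used in practice [3], and it has local guarantees for HMMs whose transition probabilities are bounded below [18].

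Earlier hardness results do not exclude this. Those based on noisy parity [12,15] or on random constraint satisfaction [17] use machines that violate the rank conditions. For a well-conditioned FST with uniform inputs, polynomial-time learning is possible, and the question is how many examples it takes.

In this paper we show that a power of $\lambda$ is unavoidable in any efficient bound that is polynomial in $1/\mu$, assuming the hypergraph planted clique conjecture. For each $r\geq 2$ we construct well-conditioned FSTs with $r+2$ states, on uniform inputs of length at most $k^{(r+1)^2}$. Exhaustive search learns them from $O(k\log k)$ examples, while efficient learners need more than $k^{(r-1)/2}$. To our knowledge, this is the first gap between statistical and efficient sample complexity under the assumptions of [4].

We also show that the trade-off has the right shape. For i.i.d. inputs, about $(kl)^{O(r)}+\lambda^{1/r}$ examples suffice for every $r$. Under the conjecture, the efficient sample complexity on uniform inputs of length at most $k^u$ is thus $k^{\Theta(\sqrt u)}$ for large constants $u$.

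The use of planted cliques to bound sample sizes follows Berthet and Rigollet [5], and the hypergraph version appears in [7,14,19]. Our conversion of an edge into several biased bits is an instance of a device from [8,10]. Fitting a hidden-state model to disjoint windows goes back to Rydén [16].

Section 2 fixes notation. Section 3 describes the hard transducers and the algorithm. Section 4 states and proves the results, and Section 5 concludes.

## 2 Probabilistic Finite State Transducers

An FST has an input alphabet $\mathcal X$ of size $k$, an output alphabet $\mathcal Y$ of size $l\ge2$, and $m$ states. Its parameters are an initial distribution $\alpha$, an emission matrix $O\in\mathbb R^{l\times m}$, and transition matrices $T_a\in\mathbb R^{m\times m}$ for $a\in\mathcal X$. All matrices are column-stochastic. At position $s$ the machine emits $y_s$ and then moves according to $x_s$:

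$$\mathbb P(y|x)=\sum_{h_1,\dots,h_{t+1}}\alpha(h_1)\prod_{s=1}^t O(y_s,h_s)\,T_{x_s}(h_{s+1},h_s).$$

Inputs are drawn from a distribution $\mathbb D$ with expected length at most $\lambda$. Put

$$p_a=\Pr[X_1=a],\qquad \mu=\min_a p_a,\qquad T=\sum_a p_aT_a,\qquad P=OTD_\alpha O^\top,$$

where $D_\alpha=\operatorname{diag}(\alpha)$. Let $\sigma_O$ and $\sigma_P$ be the $m$th singular values of $O$ and $P$.

**Assumptions** (from [4]). (1) $l\ge m$; (2) $D_\alpha$ and $O$ have rank $m$; (3) $T$ has rank $m$; (4) $\mu>0$.

Note that $k\le1/\mu$. Each factor of $P$ has spectral norm at most $\sqrt m$, so each has $m$th singular value at least $\sigma_P/m^2$.

We say that inputs are *i.i.d.* if their length is at least 3 and, given the length, the symbols are independent with law $(p_a)$. We write $[E]$ for the indicator of a condition $E$.

## 3 A Family of Hard Transducers

Fix $r\ge2$ and let $k$ be large. In the construction and its analysis, implicit constants may depend on $r$. Set

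$$c=r+1,\qquad \beta=\frac1{8r},\qquad q=\frac1{\lceil k^{r/2}\rceil},\qquad \eta=q^{r+2},\qquad \pi=\frac{2c^r\eta q^r}{\beta}.$$

The input distribution $\mathbb U$ is uniform on $\mathcal X^t$, where

$$t=\lceil k^{r^2+3r/2+3/8}\rceil\le k^{(r+1)^2}.$$

Each tuple $K=(K_1,\dots,K_r)$ of subsets of $\mathcal X$ defines an FST $\mathbb P_K$. Its states are an *idle* state $0$, *gates* $1,\dots,r$, and a *flag* $F$. The output symbols have the same names. The initial state is uniform. The idle state emits a uniform symbol of $\{0,\dots,r\}$, and every other state emits its own name. On input $a$ the transitions are as follows, where $r+1$ stands for $F$.

| From | Moves | Remaining probability |
|---|---|---|
| $0$ | to $1$ with probability $\eta$; to $F$ with probability $\pi$ | to $0$ |
| gate $j$ | to $j$ with probability $1/(2c)$; to $j+1$ with probability $q\,[a\in K_j]$ | to $0$ |
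| $F$ | to $F$ with probability $1/2$ | to $0$ |

We write $\mathbb P_\emptyset$ when every $K_j$ is empty.

The three small probabilities have different roles. Since $q$ is small, the first few positions of a sample do not reveal $K$. Since $\eta$ is small, failed attempts to cross the gates are hidden by the idle state's noise. Successful crossings end in a flag, and there are enough of them to change the output distribution substantially. However, the transition of probability $\pi$ mixes them with false alarms. We will see that the remaining signal can be simulated from a hypergraph with a planted clique.

### 3.1 A Matching Algorithm

We now describe a learner for arbitrary FSTs satisfying Assumptions 1–4 with i.i.d. inputs. A *window* is a sequence of $w$ consecutive input-output pairs. Write it as $z=(z^-,b)$, where $b$ is its last output and $z^-$ is everything else. Let $W_h$ be the law of a window that starts in state $h$.

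Each $W_h(z)$ is a polynomial with nonnegative coefficients in the entries of $\theta=(p,(T_a),O)$. Suppose we know a vector $\theta^-$ with $0\le\theta^-\le\theta$, and let $\Delta=\theta-\theta^-$. Expanding in monomials of $\Delta$ gives

$$W_h(z)=\sum_I\Delta^I\phi_{h,I}(z), \tag{2}$$

where the functions $\phi_{h,I}\ge0$ depend only on $\theta^-$. When $\Delta$ is small, terms of high degree are negligible. Then $W_h$ is nearly a mixture of known distributions, and its weights can be fitted by concave maximization. Figure 1 gives the algorithm. Its parameters are set in Section 4.4.

> **Algorithm** `RefineFST`
>
> **Input:** $2n$ examples, the number of states $m$, and parameters $t,w,g,\delta$.
>
> 1. Cut every example to length at most $t$. From the first $n$ examples, estimate $\theta$ and $\alpha$ to entrywise accuracy $\delta$. Subtract $\delta$ and clip at zero to obtain $\theta^-$ and $\alpha^-$.
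> 2. Normalize the nonzero $\phi_{h,I}$ of degree $|I|\le g$. Let $\mathcal M$ be the convex hull of these distributions and the uniform distribution on windows.
> 3. For each residue $i$ modulo $w$, collect from the other $n$ examples all complete windows starting at positions congruent to $i$. If there are $N\ge1$ of them, find an element of $\mathcal M$ whose product likelihood is at least half the maximum. Mix in the uniform distribution with weight $1/(2N)$ to obtain $\widehat W_i$. If $N=0$, let $\widehat W_i$ be uniform.
>
> **Output:** the following model $\widehat{\mathbb P}$. Its first $w-1$ outputs follow an FST obtained by assigning the missing probability in $\theta^-,\alpha^-$ arbitrarily. Each later output follows $\widehat W_i(b|z^-)$, for the window ending at that position.

**Fig. 1.** Learning from a coarse estimate and a mixture fit.

## 4 Theoretical Analysis

We first fix the learning model, then state the results, and then prove the lower and upper bounds in turn.

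### 4.1 Learning Model

The learner receives independent examples from $\mathbb D\otimes\mathbb P$, together with $m$, $\epsilon$ and bounds on $\lambda,\mu,\sigma_P$. It *learns to accuracy* $\epsilon$ if, with probability at least $9/10$, its hypothesis satisfies

$$d_{\mathbb D}(\mathbb P,\widehat{\mathbb P})=\mathrm E_{X\sim\mathbb D}\sum_y\big|\mathbb P(y|X)-\widehat{\mathbb P}(y|X)\big|\le\epsilon .$$

A learner is *efficient* if, for fixed $l,\sigma_P,\epsilon$, it runs in time polynomial in $1/\mu$, $\lambda$ and the total length of the sample. It must return a program that evaluates $\widehat{\mathbb P}(y|x)$ in time polynomial in these quantities and $|x|$. As with `LearnFST`, the hypothesis need not be an FST, or even nonnegative.

The lower bound rests on the following conjecture [7,14,19]. In a random $r$-uniform hypergraph, each $r$-set of vertices is an edge independently with probability $1/2$. Planting a clique means choosing a uniformly random vertex set of a given size and adding all its $r$-subsets as edges.

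**Conjecture $\mathrm{HPC}_r$.** *Fix $\gamma>0$. Any randomized polynomial-time test between a random $r$-uniform hypergraph on $V$ vertices and one with a planted clique of a given size at most $V^{1/2-\gamma}$ has error probabilities that sum to at least $1/2-o(1)$.*

### 4.2 Results

**Theorem 1.** *Fix $r\ge2$. For large $k$, every pair $(\mathbb U,\mathbb P_K)$ satisfies Assumptions 1–4 with*

$$m=l=r+2,\qquad \mu=1/k,\qquad \lambda=t\le k^{(r+1)^2},\qquad \sigma_O,\sigma_P\ge\sigma(r)>0 .$$

*Under $\mathrm{HPC}_r$, no efficient learner learns this family to accuracy $1/4$ from $k^{(r-1)/2}$ examples for all large $k$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that inputs are i.i.d. and Assumptions 1–4 hold. For an integer $r\ge1$ and $0<\epsilon<1$, put*

$$\Gamma=\frac{r\,l\log_2\lambda}{\epsilon\mu\sigma_P},\qquad n=\left\lceil\Gamma^C\left((kl)^{Cr}+\lambda^{1/r}\right)\right\rceil .$$

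*Then `RefineFST` learns to accuracy $\epsilon$ from $2n$ examples, in time polynomial in $n$ and $\lambda$.*

Let $B^*(A)$ be the infimum of those $B\geq0$ for which some efficient learner succeeds on i.i.d. inputs, under Assumptions 1–4, with

$$f(l,\sigma_P,\epsilon)\,\mu^{-A}\lambda^B$$

examples. The function $f$ is arbitrary. By Section 2, this form also absorbs any dependence on $m$ and $\sigma_O$, and polynomial dependence on $k$.

**Corollary 1.** *For every integer $A\ge1$, Conjecture $\mathrm{HPC}_{4A+3}$ implies $B^*(A)\ge 1/(16(A+1))$. Unconditionally, $B^*(A)=O(1/A)$ as $A\to\infty$.*

*Proof.* Take $r=4A+3$. If $B<1/(16(A+1))$, then $A+B(r+1)^2<2A+1=(r-1)/2$, which contradicts Theorem 1. Theorem 2 gives $B^*(A)\le1/r$ for every $r$ with $C(r+1)\le A$. □

The lower bound applies a fortiori to learners for general input distributions. Under the conjectures, (1) cannot be replaced by a bound that is polynomial in the other parameters and subpolynomial in $\lambda$.

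The improvement in Theorem 2 requires reading beyond the first three positions. Consider two states with a uniform start, each emitting its own name with probability $3/4$ and the other name otherwise. On inputs of length $\lambda$, compare the machine that never changes state with the one that switches with probability $2/\lambda$ at each step. Their laws on the first three positions have KL divergence $O(\lambda^{-2})$. Yet the majorities of the first and last $\lceil\sqrt\lambda\rceil$ outputs disagree with probability $o(1)$ in one case and $(1-e^{-4})/2+o(1)>1/4$ in the other. So a learner restricted to three initial positions needs $\Omega(\lambda^2)$ examples for accuracy $1/4$.

### 4.3 Proof of the Lower Bound

Put $n=\lfloor k^{(r-1)/2}\rfloor$ and $\kappa=k^{1/2-1/(4r)}$. Since $\eta^2=\Theta(k^{-r^2-2r})$ and $\pi=\Theta(k^{-r^2-r})$, we have

$$nq=o(1),\qquad nt\eta^2=\Theta(k^{-1/8}),\qquad nt\pi k^{-r}=\Theta(k^{-1/8}),\qquad t\pi(\kappa/k)^r=\Theta(k^{1/8}). \tag{3}$$

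**Lemma 1.** *For large $k$ and every $K$, both $\sigma_O$ and $\sigma_P$ are at least a positive constant depending only on $r$.*

*Proof.* Order the states as $0,1,\dots,r,F$. Then $O$ is upper triangular with diagonal $(1/c,1,\dots,1)$. Uniformly in $K$, the matrix $T$ is within $O(q)$ of a fixed upper triangular matrix with diagonal $(1,\frac1{2c},\dots,\frac1{2c},\frac12)$. Also $D_\alpha=I/m$. Hence $P$ converges, uniformly in $K$, to an invertible matrix depending only on $r$. □

We next define a process $\mathbb S_K$ in which $K$ affects only the probability of a flag. It first draws a uniform state $h$. If $h\ne0$, it writes $h$ and keeps repeating it with the self-loop probability of $h$. We call this possibly empty prefix the *preamble*.

After the preamble come flag-free *segments*, separated by runs of $F$. The first symbol of a segment is uniform on $\{0,\dots,r\}$. Each $F$ is followed by another $F$ with probability $1/2$, and otherwise by a new segment.

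Let $s$ be a position in a segment. Consider the outputs of that segment up to $s$, excluding its first symbol. Suppose they end in $1^{d_1}2^{d_2}\cdots r^{d_r}$, with every $d_j\ge1$ and $d_1$ maximal. Let $e_s\in\mathcal X^r$ list the input symbols at the last positions of these $r$ runs, and put

$$\omega_s=(1-2^{-d_1})\prod_{j=2}^r2^{1-d_j},\qquad V_s=[\,e_s\in K_1\times\dots\times K_r\,].$$

If there is no such ending, put $\omega_s=V_s=0$. The next output is $F$ with probability

$$f_s=\pi(1+\beta\omega_sV_s), \tag{4}$$

and otherwise it is uniform on $\{0,\dots,r\}$.

**Lemma 2.** *Uniformly in $K$, samples of size $n$ from $\mathbb U\otimes\mathbb P_K$ and from $\mathbb U\otimes\mathbb S_K$ are at total variation distance $o(1)$.*

*Proof.* A machine that starts in a gate first leaves it by a forward move with probability at most $2q$. Redirect this move to state $0$. This changes the law of the sample by at most $2nq=o(1)$. The outputs before the first visit to $0$ now have exactly the law of the preamble. We condition on the preamble and on the input, and compare the two processes afterwards.

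Their rules agree for the first output after the preamble and for any output following an $F$. At the first position of a segment, the FST is certainly idle. At a position $s$ of a segment, its state is either $0$ or the gate $y_s$. Let $\zeta_s$ be the posterior odds of being in a gate, given the outputs up to $s$. Thus $\zeta_s=0$ at the start of a segment and whenever $y_s=0$.

Put $v_s=[x_s\in K_{y_s}]$, with $K_0=\emptyset$. The conditional law of the next state is $u_s/(1+\zeta_s)$, where, for $1\le j\le r$,

$$\begin{aligned}
u_s(0)&=1-\eta-\pi+\zeta_s\left(1-\tfrac1{2c}-qv_s\right),\\
u_s(j)&=\eta\,[j=1]+\tfrac{\zeta_s}{2c}\,[j=y_s]+qv_s\zeta_s\,[j=y_s+1],\\
u_s(F)&=\pi+qv_s\zeta_s\,[y_s=r].
\end{aligned}$$

If the next output is $j\in\{1,\dots,r\}$, Bayes' rule gives

$$\zeta_{s+1}=c\,u_s(j)/u_s(0). \tag{5}$$

For large $k$ we have $cq\le1/2$, $\pi\le\eta$ and $u_s(0)\ge3/4$. Hence $\zeta_{s+1}\le\frac43(c\eta+\zeta_s/2)$, and induction gives $\zeta_s\le4c\eta$. It follows that $u_s(0)=1+O(\eta)$, and that each non-flag output has conditional probability $(1+O(\eta))/c$.

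To find the probability of a flag, unroll (5). The term $qv_s\zeta_s[y_s=r]$ vanishes unless the outputs have the ending described above. In that case there is one contribution for each possible number $i\le d_1$ of steps spent in gate 1. With $L_i=i+d_2+\dots+d_r$, the total is

$$V_s\,c^r\eta q^r\sum_{i=1}^{d_1}2^{\,r-L_i}(1+O(\eta))^{L_i}.$$

We have $\sum_i2^{r-L_i}=2\omega_s$. The $L_i$ are distinct, and $\sum_{L\ge1}2^{-L}\big|(1+O(\eta))^L-1\big|=O(\eta)$. By the definition of $\pi$, the total is therefore $\beta\pi(\omega_sV_s+O(\eta))$. So a flag has probability $f_s(1+O(\eta))$.

All conditional probabilities of the two processes thus have ratio $1+O(\eta)$. Their conditional $\chi^2$ divergences, and hence their conditional KL divergences, are $O(\eta^2)$. By the chain rule, the divergence between the samples is $O(nt\eta^2)=o(1)$. Pinsker's inequality completes the proof. □

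**Lemma 3.** *If every $|K_j|\ge\kappa/2$, then $\mathbb U\otimes\mathbb P_K$ and $\mathbb U\otimes\mathbb P_\emptyset$ are at total variation distance $1-o(1)$.*

*Proof.* By Lemma 2 it suffices to distinguish $\mathbb S_K$ from $\mathbb S_\emptyset$ using one example. Call $s<t$ *marked* if $y_{s-r}\cdots y_s=01\cdots r$ and $x_{s-r+j}\in K_j$ for $j=1,\dots,r$. The preamble contains no $0$, so a marked position lies in a segment and has $\omega_s=1/2$. It is followed by a flag with conditional probability $\pi(1+\beta/2)$ under $\mathbb S_K$, and $\pi$ under $\mathbb S_\emptyset$.

Divide the example into blocks of $r+2$ positions, and reveal inputs and outputs from left to right. In either process, given all earlier blocks, the penultimate position of a block is marked with probability at least $(2c)^{-c}(\kappa/2k)^r$. By domination of a binomial variable, with probability $1-o(1)$ there are at least $M$ marked positions, for some $M=\Theta(t(\kappa/k)^r)$.

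Count the flags that follow the first $M$ marked positions. Up to total variation $o(1)$, this count is $\mathrm{Bin}(M,\pi(1+\beta/2))$ in one process and $\mathrm{Bin}(M,\pi)$ in the other. By (3), $M\pi\to\infty$, so Chebyshev's inequality separates them. □

Let $\mathcal G_K$ be the law of an array $G\in\{0,1\}^{\mathcal X^r}$ that equals 1 on $K_1\times\dots\times K_r$ and has independent fair entries elsewhere.

**Lemma 4.** *There is a randomized polynomial-time procedure, which is not told $K$, with the following property. If every $|K_j|\le2\kappa$ and its input is $G\sim\mathcal G_K$, then its output is within total variation $o(1)$ of $n$ independent examples from $\mathbb U\otimes\mathbb S_K$.*

*Proof.* Put $J=4r$. Let $\nu_0$ be uniform on $\{0,1\}^J$, and let $\nu_1$ be the law of $J$ independent bits of mean $(1+\beta)/2$. Since $(1+\beta)^J\le e^{1/2}<2$, the function $2\nu_0-\nu_1$ is a probability distribution.

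For each $e\in\mathcal X^r$, draw $J$ bits from $\nu_1$ if $G(e)=1$, and from $2\nu_0-\nu_1$ otherwise. Extend this list with fresh fair bits when needed. Averaged over $G$, the lists are independent. Outside $K_1\times\dots\times K_r$ they consist of independent fair bits. Inside it, their first $J$ bits have law $\nu_1$.

Now draw $n$ uniform inputs and generate outputs as in $\mathbb S_K$, replacing rule (4) by three alternatives:

- With probability $2\pi\omega_s$, *query* $e_s$: read the next unused bit of its list, and write a flag if that bit is 1.
- With probability $\pi(1-\omega_s)$, write a flag without a query.
- Otherwise, write no flag.

This does not use $K$. Consider the ideal run in which every bit of every list for $e\in K_1\times\dots\times K_r$ is independent with mean $(1+\beta)/2$. There the flag probability is

$$\pi\omega_s(1+\beta V_s)+\pi(1-\omega_s)=f_s,$$

so the output has exactly the required law. The real and ideal runs can be coupled to agree unless some such $e$ is queried more than $J$ times.

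To bound this event, define

$$Z(e)=\sum_{\text{inputs }x}\ \sum_{s_1<\dots<s_r}2^{\,r-1-(s_r-s_1)}\,[(x_{s_1},\dots,x_{s_r})=e].$$

Its expectation is at most $2^{r-1}ntk^{-r}$. Changing one input symbol changes it by at most $r2^{r-1}$. By McDiarmid's inequality, $Z(e)\le2^rntk^{-r}$ for all $e$, except with probability $k^r\exp(-\Omega(ntk^{-2r}))=o(1)$.

Fix inputs with this property. Whatever the history, the probability of querying $e$ at position $s$ of a given example is at most $2\pi$ times that example's contribution to $Z(e)$ with $s_r=s$. These deterministic bounds sum to $2\pi Z(e)=O(k^{-1/8})$, by (3). Hence $e$ is queried more than $J$ times with probability $O(k^{-(J+1)/8})$. There are $O(\kappa^r)=o(k^{r/2})$ relevant tuples and $(J+1)/8>r/2$, so a union bound finishes the proof. □

*Proof of Theorem 1.* Lemma 1 gives the first assertion. Suppose an efficient learner as in the second assertion exists. We build a test for hypergraphs on $rk$ vertices with clique size $\lfloor r\kappa\rfloor$.

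Split the vertices into $r$ parts and identify each part with $\mathcal X$. Let $G$ record the edges having one vertex in each part. Without a clique, $G\sim\mathcal G_\emptyset$. Given a planted clique, $G\sim\mathcal G_K$, where $K_j$ is its intersection with part $j$. With probability $1-o(1)$, all the sizes $|K_j|$ lie in $[\kappa/2,2\kappa]$.

Apply Lemma 4 and run the learner on the result, enforcing its polynomial time bounds. By Lemmas 2 and 4, with probability at least $9/10-o(1)$ the hypothesis is within $1/4$ of the corresponding target, $\mathbb P_\emptyset$ or $\mathbb P_K$. For a hypothesis $Q$, define

$$\Phi(Q)=\mathrm E_{(X,Y)\sim\mathbb U\otimes\mathbb P_\emptyset}\min\left\{1,\left|1-\frac{Q(Y|X)}{\mathbb P_\emptyset(Y|X)}\right|\right\}.$$

Then $|\Phi(Q)-\Phi(Q')|\le d_{\mathbb U}(Q,Q')$ and $\Phi(\mathbb P_\emptyset)=0$. Also $\Phi(\mathbb P_K)\ge\mathrm E(1-\mathbb P_K/\mathbb P_\emptyset)_+$, which is the total variation distance in Lemma 3. So a successful hypothesis has $\Phi(\widehat{\mathbb P})\le1/4$ without a clique, and $\Phi(\widehat{\mathbb P})\ge3/4-o(1)$ with one.

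The FST $\mathbb P_\emptyset$ is known. We can therefore estimate $\Phi(\widehat{\mathbb P})$ from $k$ fresh draws and compare the estimate with $1/2$. This test runs in time polynomial in $k$, and its error probabilities sum to at most $1/5+o(1)$. That contradicts $\mathrm{HPC}_r$. □

### 4.4 Proof of the Upper Bound

From now on $\mathbb P$ and $n$ are as in Theorem 2, and implicit constants are absolute. Write $H^2(Q,Q')=\sum_z(\sqrt{Q(z)}-\sqrt{Q'(z)})^2$. We use three published results.

**Fact 1** [2,15]. *Consider an HMM whose matrices $O,T,D_\alpha$ have $m$th singular values at least $\sigma$. From independent copies of its first three outputs, one can estimate $O$ to entrywise accuracy $\delta$, up to a permutation of the states, with probability $0.995$. The time and sample size are polynomial in $l,1/\sigma,1/\delta$.*

**Fact 2** [9, Theorem 1.2 and Section 4]. *Suppose $\|Ov-Ov'\|_1\ge\gamma\|v-v'\|_1$ for all state distributions $v,v'$. Fix any inputs and any initial distribution. After $j$ transitions and observations, the true posterior on the current state and the posterior computed from a uniform start are at expected $L_1$ distance at most $m(1-c_0\gamma^4)^j$. Here $c_0>0$ is absolute.*

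**Fact 3** [6]. *For distributions $Q,Q'$, we have $\mathrm{KL}(Q\|Q')\le\big(2+\ln\max_z Q(z)/Q'(z)\big)H^2(Q,Q')$.*

**Lemma 5.** *For an absolute integer $C_1$, step 1 succeeds with probability $0.99$, in polynomial time, if $n\ge(l/(\mu\sigma_P\delta))^{C_1}$.*

*Proof.* With i.i.d. inputs, the outputs form an HMM with parameters $\alpha,T,O$. So Fact 1 gives an estimate of $O$. Estimate by frequencies the vector $p$, the law $\rho=O\alpha$ of $Y_1$, and the law $P_a=OT_aD_\alpha O^\top$ of $(Y_2,Y_1)$ given $X_1=a$. Then use

$$\alpha=O^+\rho,\qquad T_a=O^+P_a(O^+)^\top D_\alpha^{-1}.$$

Both inverses have norm at most $m^2/\sigma_P$. Hence sufficiently small errors are amplified by at most a polynomial in $l/\sigma_P$. □

We now set the parameters:

$$t=\lceil8\lambda/\epsilon\rceil,\qquad N_*=nt,\qquad L=\log_2N_*,\qquad g=6C_1r,\qquad D=(kl)^{6g}.$$

Below, "poly" denotes a quantity bounded by an absolute power of $lL/(\epsilon\mu\sigma_P)$.

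Fact 2 applies with $\gamma=\sigma_O/\sqrt m$. Define a kernel $R(b|z^-)$ by ignoring the first output of the window, starting the filter from the uniform distribution, and predicting the last output. Choose $w=\mathrm{poly}$ so that $m(1-c_0\gamma^4)^{w-2}\le N_*^{-2}$. Then, for every distribution of the starting state,

$$\mathrm E\,\big\|\Pr[\,\cdot\,|z^-]-R(\cdot|z^-)\big\|_1\le N_*^{-2}. \tag{6}$$

The kernel $R$ is used only in the analysis. Finally, put $\delta=\epsilon N_*^{-3/g}/(100wkl)$.

We have $L=O(C\Gamma)$, so each of our finitely many poly factors is at most $\Gamma^{C/4}$ once $C$ is large. Also $N_*^{1/(2r)}\le\sqrt n\,t^{1/(2r)}\le3n/\sqrt{\epsilon\Gamma^C}$. A large enough $C$ therefore ensures

$$n\ge\mathrm{poly}\cdot N_*^{1/(2r)}\qquad\text{and}\qquad n\ge\mathrm{poly}\cdot D^2. \tag{7}$$

The first inequality gives the hypothesis of Lemma 5. We condition on the success of step 1 and relabel the states accordingly, so that $0\le\Delta\le2\delta$ entrywise.

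**Lemma 6.** *The terms of degree greater than $g$ in (2) have total mass at most $N_*^{-3}$. The class $\mathcal M$ has at most $D$ components, and steps 2 and 3 take time polynomial in $n$ and $\lambda$.*

*Proof.* Generating a window and its final state takes $3w$ random choices. Split each choice according to $\theta=\theta^-+\Delta$, and call it *exceptional* if it uses $\Delta$. Given the past, this has probability at most $2kl\delta$. The mass in question is the probability of more than $g$ exceptional choices, which is at most $(6wkl\delta)^{g+1}\le N_*^{-3}$.

The vector $\theta$ has fewer than $4kl^2$ entries, so there are at most $m(4kl^2)^g+1\le D$ components. The forward algorithm, run on polynomials truncated at degree $g$, computes their values and total masses. The log-likelihood is concave in the mixture weights, so it can be maximized to constant additive accuracy in polynomial time. □

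Let $N_{i,h}$ count the training windows of residue $i$ that start in hidden state $h$. Put

$$\ell_i(z)=\mathrm{KL}\big(R(\cdot|z^-)\,\big\|\,\widehat W_i(\cdot|z^-)\big).$$

**Lemma 7.** *With probability at least $0.99$, we have $\sum_{i,h}N_{i,h}\,\mathrm E_{W_h}\ell_i\le\mathrm{poly}\cdot D$.*

*Proof.* Fix a residue and omit its index. Its windows are disjoint. By the Markov property, we may generate them from $m$ independent lists. List $h$ contains i.i.d. windows started in $h$, each with its final state. The sample uses the first $N_h$ entries of list $h$. If $N=\sum_hN_h$ is zero, this residue contributes nothing. Otherwise put $\overline W=\sum_h(N_h/N)W_h$.

*The fitted likelihood is large.* Let $W_h^>$ and $\overline W^>$ denote the parts of degree greater than $g$. Every window $z$ used from list $h$ satisfies

$$\frac{\overline W^>(z)}{\overline W(z)}\le N_*\frac{\sum_{h'}W_{h'}^>(z)}{W_h(z)}.$$

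Sum the right side over the first $N_*$ entries of all lists. By Lemma 6 the expectation is at most $m^2/N_*$. Except with probability $2m^2/N_*$, the sum is thus at most $1/2$. In that case the normalization of $\overline W-\overline W^>$, which belongs to $\mathcal M$, has at least half the likelihood of $\overline W$. Approximate maximization and smoothing each lose at most another factor of 2. Hence

$$\prod_z\widehat W(z)/\overline W(z)\ge1/8, \tag{8}$$

where the product runs over the $N$ training windows.

*A large likelihood implies closeness.* Fix deterministic counts $(N_h)$ with sum $1\le N\le N_*$. Fix also a nonnegative function $Q$ of total mass at most $1+1/N$. Independence and the AM–GM inequality give

$$\mathrm E\prod_z\sqrt{\frac{Q(z)}{\overline W(z)}}=\prod_h\left(\mathrm E_{W_h}\sqrt{Q/\overline W}\right)^{N_h}\le\left(\mathrm E_{\overline W}\sqrt{Q/\overline W}\right)^N\le e^{\frac12-\frac N2H^2(Q,\overline W)}.$$

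Rounding the weights of an element of $\mathcal M$ up to multiples of $1/(DN)$ produces such a $Q$. There are at most $(DN_*+1)^D$ rounded functions for each count vector, and at most $(N_*+1)^m$ count vectors. Apply Markov's inequality and a union bound over both. Except with probability $1/N_*$, every rounded $Q$ with likelihood ratio at least $1/8$ has $NH^2(Q,\overline W)=O(DL)$.

By (8), this covers the rounding $Q\ge\widehat W$ at the realized counts. Since $H^2(Q,\widehat W)\le1/N$, we obtain $NH^2(\widehat W,\overline W)=O(DL)$.

*Passing to conditional laws.* The triangle inequality and monotonicity of $H$ under marginalization give

$$\mathrm E_{\overline W}H^2\big(\overline W(\cdot|z^-),\widehat W(\cdot|z^-)\big)\le4H^2(\overline W,\widehat W).$$

As $H^2$ is at most the $L_1$ distance, (6) now yields $N\,\mathrm E_{\overline W}H^2(R(\cdot|z^-),\widehat W(\cdot|z^-))=O(DL)$. Smoothing ensures $\widehat W(b|z^-)\ge(kl)^{-w}/(2N_*)$, so Fact 3 gives $N\,\mathrm E_{\overline W}\ell\le\mathrm{poly}\cdot D$.

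Finally, sum over the $w$ residues. By (7), the total failure probability $w(2m^2+1)/N_*$ is at most $0.01$. □

*Proof of Theorem 2.* The hypothesis is a conditional probability distribution, so inputs longer than $t$ contribute at most $2\lambda/t\le\epsilon/4$ to the loss. It suffices to prove loss at most $\epsilon/2$ on inputs cut to length $t$.

Let $\mathbb P^\circ$ produce its first $w-1$ outputs as $\mathbb P$ does, and then follow $R$. Coupling the outputs one at a time and using (6) shows that it is within $tN_*^{-2}\le1/n$ of $\mathbb P$. Let $\widehat{\mathbb P}^\circ$ have the same first $w-1$ outputs, and then follow the kernels $\widehat W_i$. Each completed parameter column is within $4l\delta$ of the true column in $L_1$. Hence $\widehat{\mathbb P}^\circ$ is within $8wl\delta\le\epsilon/10$ of $\widehat{\mathbb P}$.

For an example, let $\Sigma$ be the sum of $\ell_i(z)$ over all its windows, each with its own residue. We claim that, for every $u>0$,

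$$d_{\mathbb D}(\mathbb P^\circ,\widehat{\mathbb P}^\circ)\le\sqrt{2u}+2\Pr_{\mathbb P^\circ}[\Sigma>u]. \tag{9}$$

To see this, note that each term of $\Sigma$ is known before the corresponding output is drawn. Follow $\mathbb P^\circ$ until the running sum would exceed $u$, and then follow $\widehat{\mathbb P}^\circ$. This process has KL divergence at most $u$ from $\widehat{\mathbb P}^\circ$, and it agrees with $\mathbb P^\circ$ unless $\Sigma>u$. Pinsker's inequality gives (9).

It remains to bound $\Sigma$ on a fresh example from $\mathbb P$. Let $N'_{i,h}$ be its window counts. Exchangeability with the $n$ training examples gives

$$\mathrm E\,\frac{N'_{i,h}}{N'_{i,h}+N_{i,h}}\le\frac1{n+1},$$

where $0/0=0$. So $N'_{i,h}>N_{i,h}/\sqrt n$ has probability at most $2/\sqrt n$. By Markov's inequality, with probability $0.99$ over the training examples and their hidden states, a fresh example satisfies all the bounds $N'_{i,h}\le N_{i,h}/\sqrt n$ except with probability $200wm/\sqrt n$.

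Fix training data for which this and Lemma 7 hold. For each $(i,h)$, retain only the first $\lfloor N_{i,h}/\sqrt n\rfloor$ windows of that type in the fresh example. By the Markov property and Lemma 7, their expected total contribution to $\Sigma$ is at most $\mathrm{poly}\cdot D/\sqrt n$. Therefore

$$\Pr_{\mathbb P^\circ}[\Sigma>u]\le\frac1n+\frac{200wm}{\sqrt n}+\frac{\mathrm{poly}\cdot D}{u\sqrt n}.$$

Take $u=\epsilon^2/200$. By (7), the right side is at most $\epsilon/20$, so (9) is at most $\epsilon/5$. The loss on cut inputs is then at most $1/n+\epsilon/5+\epsilon/10\le\epsilon/2$. The total failure probability is at most $0.03$, and Lemmas 5 and 6 give the running time. □

## 5 Conclusions

For i.i.d. inputs, the factor $\lambda^2$ in the spectral bound of [4] can be reduced to any positive power of $\lambda$, at the cost of a larger power of the alphabet size. Under the hypergraph planted clique conjecture this cost is necessary, and the two exponents are inversely proportional up to a constant factor. The obstruction comes from transitions that are too rare to estimate individually but whose combinations matter on long inputs. Full rank does not rule these out.

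Three questions remain. We have not determined the constant in $B^*(A)=\Theta(1/A)$. Our algorithm needs i.i.d. inputs, so a stronger lower bound may hold for general input distributions. It would also be useful to derive the lower bound from the planted clique conjecture for ordinary graphs.
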